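# The Price of Feasibility in Bandit Convex Optimization with Strongly-Convex and Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization with strongly-convex and smooth losses when the feasible region is given by a membership oracle and the environment may adapt to past actions. Ito obtained regret $\tilde O(d\sqrt T)$ against interior points and $\tilde O(d^{3/2}\sqrt T)$ in general, querying the oracle in every round, and asked whether the interior assumption is needed. We show that the answer depends on the query budget. Suppose that a player makes at most $Q$ queries and leaves the feasible region with probability at most $\delta$. For large $d$ and $T\ge d^6$, losses of condition number 2 force regret
$$\Omega\big(d\sqrt{MT}/\log T\big),\qquad M=\max\Big\{1,\ \min\Big\{\sqrt d,\ \frac TQ,\ \log\frac1\delta\Big\}\Big\}.$$
We match this bound up to logarithmic factors when the condition number is bounded and $Q\ge\mathrm{poly}(d,\log T)$. In particular, for an always-feasible player with between $\mathrm{poly}(d,\log T)$ and $T/\sqrt d$ queries, the minimax regret is $\tilde\Theta(d^{5/4}\sqrt T)$. The same budget gives $\tilde O(d\sqrt T)$ against points at constant distance from the boundary.

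## 1 Introduction

In bandit convex optimization (BCO), a player picks actions $a_1,\dots,a_T$ from a convex set $\mathcal K\subseteq\mathbb R^d$ while an environment picks convex losses $f_t:\mathcal K\to[-1,1]$. The player sees only the values $f_t(a_t)$. Its regret against a point $a^*\in\mathcal K$ is
$$R_T(a^*)=\sum_{t=1}^T\big(f_t(a_t)-f_t(a^*)\big).$$

This paper concerns strongly-convex and smooth losses, for which Shamir [2013] proved a lower bound of $\Omega(d\sqrt T)$. Hazan and Levy [2014] obtained $\tilde O(d\sqrt{\nu T})$ from a $\nu$-self-concordant barrier. Ito [2020] made two advances. His algorithm needs only a membership oracle, and it attains $\tilde O(d\sqrt T)$ against interior points. Against arbitrary points his bound is $\tilde O(d^{3/2}\sqrt T)$. He proposed to close the gap by exploring more widely and accepting a small probability of an infeasible action.

This approach spends two resources: fresh oracle queries in every round, and a risk of infeasibility. We determine how far they can be reduced. Table 1 summarizes the results.

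**Table 1.** Regret for bounded condition number and well-rounded $\mathcal K$. The new rows concern adaptive environments and $T\ge d^6$. The threshold $Q_0$ is $\mathrm{poly}(d,\log T)$.

| Reference | Regret | Notes |
|---|---|---|
| Shamir [2013] | $\Omega(d\sqrt T)$ | Holds even if $\mathcal K$ is known. |
| Ito [2020] | $\tilde O(d\sqrt T)$ | Interior comparator; queries in every round. |
| Ito [2020] | $\tilde O(d^{3/2}\sqrt T)$ | Any comparator; queries in every round. |
| **Theorem 1** | $\tilde\Omega(d\sqrt{MT})$ | Every $Q$ and $\delta$. |
| **Theorem 2** | $\tilde O(d\sqrt{MT})$ | Any comparator; $Q\ge Q_0$. |
| **Corollary 1** | $\tilde\Theta(d^{5/4}\sqrt T)$ | Any comparator; $\delta=0$ and $Q_0\le Q\le T/\sqrt d$. |
| **Theorem 3** | $\tilde O(d\sqrt T)$ | Interior comparator; $\delta=0$ and $Q=Q_0$. |

Our main contribution is the lower bound, which allows the player unlimited computation and randomness. It has two consequences.

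(i) An always-feasible player cannot treat the oracle as a preprocessing tool and still achieve $\tilde O(d\sqrt T)$. That rate requires $\tilde\Omega(T)$ queries, even when $\mathcal K$ turns out to be the Euclidean ball.

(ii) With few queries, the boundary raises the exponent of $d$ from $1$ to $5/4$. The interior assumption then cannot be removed.

The proof has three steps. First, a cautious player must stay close to the convex hull of the points it has tested. Second, the environment can learn a set of small Gaussian width that approximates most actions, although it never sees the queries. Third, it clips the gradient of its loss along this set. The clipping preserves smoothness and the advantage of a hidden optimum, but divides the information in each observation by about $M$.

## 2 Related Work

For general convex losses, Bakhtiari et al. [2026] achieve regret $\tilde O(d^{3/2}\sqrt T)$ against adaptive environments. He and Zhang [2026] do so with two gauge evaluations per round. Rajaraman and Han [2026] prove a lower bound of $\Omega(d^{4/3}\sqrt T)$ by hiding a thin tube in the loss. Their losses are ill-conditioned, whereas ours have condition number 2. Hu et al. [2016] prove lower bounds for algorithms that see the loss only through biased gradient estimates. To our knowledge, for bounded condition number no earlier lower bound on expected regret exceeded Shamir's by a power of $d$, under any query budget.

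Membership oracles in full-information online learning were studied by Mhammedi [2022]. Aggarwal [2026], Sinha [2026] and Weibel et al. [2026] prove trade-offs between regret and linear-optimization calls under gradient feedback. The observation that certainty confines an oracle algorithm to a convex hull appears in Sinha's work, and much earlier in volume computation [Elekes, 1986]. Lemma 4 uses a quantitative version for $\delta>0$.

Our proofs use several other known ideas.

- Shamir [2013] also makes the loss's dependence on the hidden parameter saturate, there in a fixed basis.
- We bound mutual information by Fisher information through a log-Sobolev inequality, following Aras et al. [2019].
- Lemma 2 is a form of list online learning [Moran et al., 2023]. It combines Maurey's sparsification [Pisier, 1981], online ridge regression [Azoury and Warmuth, 2001], and weighted majority with experts that split after mistakes [Auer and Long, 1999].
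- Our algorithm is a lazy version of Ito's. It restarts after negative regret, an idea of Hazan and Li [2016] and Bubeck et al. [2017], and it relies on the Gaussian comparison theorem of Bizeul and Klartag [2025].

## 3 Problem Setting and Assumption

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, with $d\ge2$, and let $T\ge3$. The feasible region is a closed convex set with $r_0\mathbb B\subseteq\mathcal K\subseteq\mathbb B$. Each loss $f_t:\mathcal K\to[-1,1]$ is $\sigma$-strongly convex and has a $\beta$-Lipschitz gradient. We write $\kappa=\beta/\sigma$. The player knows $d,T,r_0,\sigma,\beta$, and may ask at any time whether a point belongs to $\mathcal K$.

The environment chooses $f_t$ from its own randomness and $a_1,\dots,a_{t-1}$. It sees neither $a_t$ nor any query. The player chooses $a_t\in\mathbb B$. If $a_t\notin\mathcal K$, it incurs and observes the loss $1$.

A **$(Q,\delta)$-player** is one that, for every such $\mathcal K$ and environment, makes at most $Q$ queries in total and satisfies
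$$\mathrm{Prob}[a_t\notin\mathcal K\text{ for some }t]\le\delta .$$
The usual requirement that every action be feasible is the case $\delta=0$. Throughout,
$$M=\max\{1,\min\{\sqrt d,\ T/Q,\ \log(1/\delta)\}\},\tag{1}$$
with $1/0=\infty$. As in Ito [2020], performance is measured by $\mathbf E[R_T(a^*)]$ for a fixed point $a^*$, and $a^*$ is an *$r$-interior* if $a^*+r\mathbb B\subseteq\mathcal K$.

## 4 Hard Instance

### 4.1 Preliminary

**Notation.** The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm. Let $n=d-1$ and $\gamma_s=\mathcal N(0,s^2I_n)$. For a compact set $W\subset\mathbb R^n$, put
$$|y|_W=\max_{w\in W}|\langle y,w\rangle|,\qquad \omega(W)=\mathbf E_{y\sim\gamma_1}|y|_W .$$
A set of $k$ vectors of norm at most $b$ has $\omega\le b\sqrt{2\log(2k)}$.

**Gaussian measure.** We use the following standard facts.

**Lemma 1** (see Ledoux [2001] for (a)–(c)).

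(a) *A bounded Lipschitz function $u$ satisfies $\mathrm{Ent}_{\gamma_s}(u^2)\le2s^2\,\mathbf E_{\gamma_s}\|\nabla u\|^2$.*

(b) *Any law $\pi$ has a coupling $(\theta,\theta')$ with $\gamma_s$ such that $\mathbf E\|\theta-\theta'\|^2\le2s^2\,\mathrm{KL}(\pi\|\gamma_s)$.*

(c) *If $\gamma_s(D)\ge1/2$, then $\mathbf E_{\theta\sim\gamma_s}\mathrm{dist}(\theta,D)^2\le2s^2$.*

(d) *If $D=-D$, then $\gamma_1(y+D)\ge e^{-\|y\|^2/2}\gamma_1(D)$.*

Part (d) follows by averaging the density at $y+z$ and $y-z$.

### 4.2 Predicting Points of an Unknown Polytope

Let $N\ge4$ and $0<\epsilon\le1/2$. Call a sequence $w_1,\dots,w_T\in\mathbb R^n$ *$(N,\epsilon)$-confined* if all its terms lie within distance $\epsilon$ of the convex hull of some $N$ points of norm at most 1. The rules below know $N$ and $\epsilon$, but not these points.

**Lemma 2.** *There is a deterministic rule that maps $w_1,\dots,w_{t-1}$ to a list $\mathcal L_t$ of at most $N^{2\lceil\epsilon^{-2}\rceil}$ points, with the following property. On every $(N,\epsilon)$-confined sequence, $\mathrm{dist}(w_t,\mathcal L_t)\le8\epsilon$ in all but $CN\log(1/\epsilon)$ rounds.*

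*Proof.* Let $k=\lceil\epsilon^{-2}\rceil$ and $Z=N^k$. A *label* is an average of $k$ standard basis vectors of $\mathbb R^N$, with repetition allowed. There are at most $Z$ labels. Let $V$ be the matrix whose columns are the $N$ unknown points. Sampling $k$ columns from a convex combination and averaging them gives mean squared error at most $1/k$. Hence each $w_t$ has a label $\lambda_t$ with $\|w_t-V\lambda_t\|\le2\epsilon$.

An *expert* is a finite sequence of pairs $(\lambda,w)$ in which each $\lambda$ is a label. Its estimate $\hat V$ is the minimizer of
$$U\mapsto\epsilon^2\|U\|_F^2+\sum\|w-U\lambda\|^2.\tag{2}$$
The expert *covers* a point $w$ if $\|w-\hat V\lambda\|<4\epsilon$ for some label $\lambda$.

Consider the expert that starts empty and appends $(\lambda_t,w_t)$ whenever it fails to cover $w_t$. Let $m$ be its number of failures, and write $A=\epsilon^2I+\sum\lambda\lambda^\top$. Completing the square shows that appending $(\lambda,w)$ raises the minimum of (2) by
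$$\frac{\|w-\hat V\lambda\|^2}{1+\lambda^\top A^{-1}\lambda}.$$
It also multiplies $\det A$ by $1+\lambda^\top A^{-1}\lambda$.

Let $m_0$ count the failures with $\lambda^\top A^{-1}\lambda>1$. Bounding the final determinant by the trace gives $m_0\le N\log_2(1+m/(\epsilon^2N))$. Evaluating (2) at $V$ gives $8\epsilon^2(m-m_0)\le\epsilon^2N+4\epsilon^2m$. Thus
$$m\le 2N\log_2\big(1+m/(\epsilon^2N)\big)+N/4,$$
which implies $m\le CN\log(1/\epsilon)$.

The rule does not know the labels $\lambda_t$, so it keeps a weighted pool of experts. Initially the pool holds the empty expert with weight 1. After round $t$, each expert that fails to cover $w_t$ is replaced by all its extensions by a pair $(\lambda,w_t)$. Each extension receives $Z^{-2}$ times the old weight. The total weight never increases. It is always at least $Z^{-2m}$, because the pool contains the expert considered above.

Call a point *popular* if the experts covering it hold at least a $1/Z$ fraction of the current weight. To form $\mathcal L_t$, scan the rational points in a fixed order, and keep each popular point that is at distance at least $8\epsilon$ from those already kept. One expert covers at most $Z$ kept points, so $|\mathcal L_t|\le Z^2$. The popular points form an open set, so each of them is within $8\epsilon$ of $\mathcal L_t$.

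If $\mathrm{dist}(w_t,\mathcal L_t)>8\epsilon$, then $w_t$ is not popular. In that round the total weight is multiplied by at most $2/Z\le Z^{-1/2}$. This can happen at most $4m$ times. ∎

Chaining the lists across scales gives a set of small width.

**Proposition 1.** *There is a deterministic rule that maps $w_1,\dots,w_{t-1}$ to a finite set $W_t\ni0$ with $\omega(W_t)\le C\log(1/\epsilon)\sqrt{\log N}$, with the following property. On every $(N,\epsilon)$-confined sequence, $\mathrm{dist}(w_t,W_t)\le16\epsilon$ in all but $CN\log^2(1/\epsilon)$ rounds.*

*Proof.* Let $J=\lfloor\log_2(1/\epsilon)\rfloor$ and $\mathcal L^0_t=\{0\}$. For $1\le i\le J$, let $\mathcal L^i_t$ be the list of Lemma 2 at scale $2^{-i}$. Let $W_t$ consist of $0$ and the endpoints of all chains $z_0,\dots,z_J$ with $z_i\in\mathcal L_t^i$ and $\|z_i-z_{i-1}\|\le24\cdot2^{-i}$.

There are at most $N^{4^{i+1}}$ possible $i$-th increments, so each level contributes at most $C\sqrt{\log N}$ to the width. Outside $CNJ^2$ rounds, $w_t$ is within $8\cdot2^{-i}$ of $\mathcal L_t^i$ for every $i$. The nearest points then form a chain that ends within $16\epsilon$ of $w_t$. ∎

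### 4.3 Loss Functions

Assume that $d$ is large and $T\ge d^6$, and put $\ell=\log T$. Write a point of $\mathbb B$ as $a=(x,h-1)$, where $x\in\mathbb R^n$ and $h$ is the height above the south pole. Then $\|x\|^2+h^2\le2h$. Define
$$b(h)=\sqrt{2h}+\sqrt d\,h,\qquad w(a)=x/b(h),$$
with $w(a)=0$ when $h=0$. Note that $\|w(a)\|\le1$. We write $x_t,h_t,w_t$ for these quantities at the action $a_t$.

For a small constant $c_0\le1$ to be chosen later, set
$$\epsilon=6\sqrt{\ell/M},\qquad s^2=\frac{c_0}{\ell}\sqrt{M/T},\qquad \rho^2=ns^2 .\tag{3}$$
Since $M\le\sqrt d$ and $T\ge d^6$, we have $\rho^2\le1/(dM)$.

If $\epsilon>1/2$, let $W_t=\{0\}$. Otherwise $M\ge144\ell$, so (1) gives $Q\le T/M$ and $\delta\le e^{-M}$. In this case, apply Proposition 1 with $N=2Q+4$ to the sequence $w_t/3$, and let $W_t$ be three times its output. In both cases $\omega(W_t)\le\bar\omega:=C\ell^{3/2}$. Define the symmetric convex set
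$$D_t=\{y\in\mathbb R^n:\ \|y\|\le4\rho,\ |y|_{W_t}\le4s\bar\omega\}.$$
It depends only on past actions, and Markov's inequality gives $\gamma_s(D_t)\ge1/2$.

The environment draws $\theta\sim\gamma_s$ once. It also draws independent noise variables $\nu_t$ with density $\phi(z)=2\cos^2(\pi z)$ on $[-1/2,1/2]$. Let $\theta_t$ be the Euclidean projection of $\theta$ onto $D_t$. The loss is
$$f_t(a)=\frac{F(a)+g_t(x)}{16}+\nu_t,\tag{4}$$
where
$$F(a)=h+\frac{\|x\|^2+h^2}{2},\qquad g_t(x)=\max_{y\in D_t}\Big\{\langle x,y\rangle-\frac12\|y+\theta_t\|^2\Big\}.$$

**Lemma 3.** *The function $f_t$ maps $\mathbb B$ into $[-1,1]$, and it is $\frac1{16}$-strongly convex and $\frac18$-smooth. Moreover,*
$$-\langle x,\theta_t\rangle\le g_t(x)\le-\langle x,\theta_t\rangle+\tfrac12\|x\|^2.\tag{5}$$
*The gradient of $g_t(x_t)$ with respect to $\theta_t$ is $-v_t$, where*
$$v_t\in2D_t,\qquad \|v_t\|^2\le\langle x_t,v_t\rangle.\tag{6}$$

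*Proof.* The function $g_t$ is the conjugate of a 1-strongly convex function, so it is convex and 1-smooth. The Hessian of $F$ is the identity. Taking $y=-\theta_t$ gives the left side of (5), and dropping the constraint on $y$ gives the right side. On $\mathbb B$ we have $0\le F\le2h\le4$ and $|g_t|\le4$, so $|f_t|\le1$.

Let $y^*$ be the maximizer at $x_t$. By Danskin's theorem, $v_t=y^*+\theta_t\in2D_t$. First-order optimality of $y^*$, tested against $-\theta_t\in D_t$, reads $\langle x_t-v_t,-v_t\rangle\le0$. ∎

## 5 Regret Analysis

### 5.1 Main Results

**Theorem 1.** *There are universal constants $c,d_0>0$ such that the following holds. Let $r_0=1/2$, $\sigma=1/16$, $\beta=1/8$, $d\ge d_0$ and $T\ge d^6$. For every $(Q,\delta)$-player, there are an adaptive environment on $\mathcal K=\mathbb B$ and a fixed point $a^*\in\mathbb B$ such that*
$$\mathbf E[R_T(a^*)]\ge\frac{c\,d\sqrt{MT}}{\log T}.$$

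The next two theorems are proved in Section 8. In them, $\Lambda=\log(dT/r_0)$ and $Q_0=C\kappa^2(d\Lambda)^C$.

**Theorem 2.** *For every $Q\ge Q_0$ and $\delta\in[0,1]$, there is a $(Q,\delta)$-player such that, for every $\mathcal K$, every environment and every $a^*\in\mathcal K$,*
$$\mathbf E[R_T(a^*)]\le C\kappa\Lambda^3d\sqrt{MT}.$$

**Theorem 3.** *For every $r\in(0,1]$, there is a $(Q_0,0)$-player such that, for every $\mathcal K$, every environment and every $r$-interior $a^*$,*
$$\mathbf E[R_T(a^*)]\le C\kappa\Lambda^3d\sqrt T+\frac{C\Lambda^6d^{5/2}}{\sigma r^2r_0^2}.$$

Substituting into (1) gives two corollaries, both under the assumptions of Theorem 1.

**Corollary 1.** *If $Q_0\le Q\le T/\sqrt d$ and $\delta\le e^{-\sqrt d}$, the minimax regret of $(Q,\delta)$-players is $\tilde\Theta(d^{5/4}\sqrt T)$.*

**Corollary 2.** *If a $(Q,0)$-player guarantees regret at most $Bd\sqrt T$, where $B\log T<cd^{1/4}$, then $Q\ge c^2T/(B\log T)^2$.*

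### 5.2 Proof of Theorem 1

Fix a $(Q,\delta)$-player and run it on $\mathcal K=\mathbb B$ against (4). Until the last step, expectations include the draw of $\theta$. Call round $t$ *predicted* if $\mathrm{dist}(w_t,W_t)\le48\epsilon$.

**Lemma 4.** *The expected number of unpredicted rounds is at most $C\ell^2T/M$.*

*Proof.* If $\epsilon>1/2$, every round is predicted. Suppose that $\epsilon\le1/2$. Let $P$ be the convex hull of $0$ and the points $\pm w(q)$, where $q$ ranges over all queries of the run that lie in $\mathbb B$. We claim that
$$\mathrm{Prob}[\mathrm{dist}(w_t,3P)>\epsilon\text{ for some }t]\le1/T.\tag{7}$$
Outside this event the sequence $w_t/3$ is $(N,\epsilon)$-confined, with $N\le6T/M$. The lemma then follows from Proposition 1.

To prove (7), put $L=4\sqrt\ell$. For $u\in\mathbb R^n$ with $\|u\|\le L\sqrt d$, define
$$\mathcal K_u=\{a\in\mathbb B:\langle u,x\rangle\le Lb(h)\}=\{a\in\mathbb B:\langle u,w(a)\rangle\le L\}.$$
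This set is closed and convex, because $b$ is concave and continuous. It contains $\frac12\mathbb B$, because $\|x\|\le1/2\le h$ there. Hence $\mathcal K_u$, with the losses (4) restricted to it, is an admissible instance.

The run on $\mathbb B$ determines the random set
$$U=\{u:\ \|u\|\le L\sqrt d,\ |u|_P\le L,\ \max_t\langle u,w_t\rangle>L\}.$$
Couple the runs on $\mathbb B$ and $\mathcal K_u$ by using the same randomness. If $u\in U$, the two oracles agree on every query of the first run. The runs therefore coincide until an action outside $\mathcal K_u$ is chosen, and such an action is chosen. Thus $\mathrm{Prob}[u\in U]\le\delta$ for each $u$. By Fubini's theorem,
$$\mathbf E[\gamma_1(U)]\le\delta\le e^{-M}.$$

Now suppose that $\mathrm{dist}(w_t,3P)>\epsilon$. By separation and scaling, there is a vector $y$ with
$$3|y|_P+\epsilon\|y\|\le\langle y,w_t\rangle=3L/2 .$$
In particular, $|y|_P\le L/2$ and $\|y\|\le\sqrt M$. The symmetric set
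$$D=\{z:\ \|z\|\le2\sqrt d,\ |z|_P\le L/2,\ |\langle z,w_t\rangle|<L/2\}$$
satisfies $\gamma_1(D)\ge3/4-2(Q+1)e^{-L^2/8}\ge1/2$. Also $y+D\subseteq U$, so Lemma 1(d) gives $\gamma_1(U)\ge e^{-M/2}/2$. By Markov's inequality, the probability in (7) is at most $2e^{-M/2}\le1/T$. ∎

Let $\mathcal H_t$ consist of the player's random seed and its first $t$ observed losses. Both $a_t$ and $D_t$ are functions of $\mathcal H_{t-1}$. Let $\mathcal I$ be the mutual information between $\theta$ and $\mathcal H_T$, and let $H=\sum_t\mathbf E[h_t]$.

**Lemma 5.** *For a constant $C_1$ that does not depend on $c_0$,*
$$\mathcal I\le\frac{C_1s^2\ell^2}{M}\,(H+T\rho^2).$$

*Proof.* Condition on the seed. Given $\theta$, the observations $o=(o_1,\dots,o_T)$ have density
$$p_\theta(o)=\prod_t\phi(o_t-m_t),\qquad m_t=\frac{F(a_t)+g_t(x_t)}{16}.$$
For fixed $o$, the number $m_t$ depends on $\theta$ only through its projection $\theta_t$ onto a fixed convex set. Hence $m_t$ is Lipschitz in $\theta$, with $\|\nabla_\theta m_t\|\le\|v_t\|/16$ almost everywhere.

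The function $\sqrt\phi$, extended by zero, is bounded and Lipschitz. We may therefore apply Lemma 1(a) to $\theta\mapsto\sqrt{p_\theta(o)}$. Integrating over $o$ and the seed gives
$$\mathcal I\le\frac{s^2}2\,\mathbf E\Big\|\sum_t\frac{\phi'(\nu_t)}{\phi(\nu_t)}\nabla_\theta m_t\Big\|^2\le s^2\sum_t\mathbf E\|v_t\|^2.\tag{8}$$
The second inequality holds because $\phi'(\nu_t)/\phi(\nu_t)$ has mean zero and variance $4\pi^2$, and is independent of $\theta$ and the past.

By (6), $\|v_t\|\le8\rho$ and $|v_t|_{W_t}\le8s\bar\omega$. We divide the rounds into three types.

*Unpredicted rounds.* By Lemma 4, these contribute at most $C\ell^2T\rho^2/M$ to $\sum_t\mathbf E\|v_t\|^2$.

*Predicted rounds with $h_t>1/d$.* Here $\|v_t\|^2\le64\rho^2\le64h_t/M$, since $\rho^2\le1/(dM)$.

*Predicted rounds with $h_t\le1/d$.* Here $b(h_t)\le3\sqrt{h_t}$, and (6) gives
$$\|v_t\|^2\le b(h_t)\langle w_t,v_t\rangle\le b(h_t)\big(8s\bar\omega+48\epsilon\|v_t\|\big).$$
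Therefore
$$\|v_t\|^2\le16s\bar\omega\,b(h_t)+(48\epsilon\,b(h_t))^2\le\frac{C\ell^{3/2}}M(h_t+\rho^2),$$
where we used $s=\rho/\sqrt n\le2\rho/M$ and $\epsilon^2=36\ell/M$.

Substituting the three bounds into (8) proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 1(b) to the posterior of $\theta$ given $\mathcal H_{t-1}$, whose expected divergence from $\gamma_s$ is at most $\mathcal I$. Together with Lemma 1(c) for $D_t$, this gives
$$\mathbf E\big\|\mathbf E[\theta\mid\mathcal H_{t-1}]\big\|^2\le2s^2\mathcal I,\qquad \mathbf E\|\theta-\theta_t\|^2\le4s^2(\mathcal I+1).\tag{9}$$

We first bound the player's loss. By (5), completing the square, and (9),
$$\begin{aligned}\mathbf E[F(a_t)+g_t(x_t)]&\ge\mathbf E\big[h_t+\tfrac12\|x_t\|^2-\langle x_t,\theta_t\rangle\big]\\&\ge\mathbf E[h_t]-\tfrac12\mathbf E\big\|\mathbf E[\theta_t\mid\mathcal H_{t-1}]\big\|^2\\&\ge\mathbf E[h_t]-6s^2(\mathcal I+1).\end{aligned}\tag{10}$$

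Next we choose the comparator. Let $\bar\theta$ be the projection of $\theta$ onto the ball of radius $4\rho$. Put $x^*=\bar\theta/8$ and $a^*=(x^*,\|x^*\|^2-1)$. This point lies in $\mathbb B$ and depends only on $\theta$.

Since $\|\theta_t\|\le4\rho$, we have $\|\bar\theta-\theta_t\|\le\|\theta-\theta_t\|$. Hence $2\langle\bar\theta,\theta_t\rangle\ge\|\bar\theta\|^2-\|\theta-\theta_t\|^2$. Applying $\min\{z,16\}\ge z-z^2/64$ to $z=\|\theta\|^2/\rho^2$ shows that $\mathbf E\|\bar\theta\|^2\ge\frac23\rho^2$. Using $F\le2h$, (5) and (9), we obtain
$$\mathbf E[F(a^*)+g_t(x^*)]\le\mathbf E\Big[\frac5{128}\|\bar\theta\|^2-\frac18\langle\bar\theta,\theta_t\rangle\Big]\le-\frac{\rho^2}{64}+s^2(\mathcal I+1).\tag{11}$$

Subtract (11) from (10) and sum over $t$. By Lemma 5 and (3),
$$\begin{aligned}16\,\mathbf E[R_T(a^*)]&\ge H+\frac{T\rho^2}{64}-7Ts^2(\mathcal I+1)\\&\ge H+\frac{T\rho^2}{64}-7C_1c_0^2(H+T\rho^2)-\frac{7T\rho^2}n.\end{aligned}$$
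Choose $c_0$ and $d_0$ so that $7C_1c_0^2\le1/256$ and $7/n\le1/256$. The right side is then at least
$$\frac{T\rho^2}{128}=\frac{c_0n\sqrt{MT}}{128\,\ell}.$$
Some value of $\theta$ attains this average. Fixing that value fixes the environment and $a^*$. ∎

## 6 Discussion

Ito's Conjecture 1 says that ellipsoidal exploration of radius $\sqrt d/\mathrm{polylog}(d)$ is feasible with high probability. It follows from the theorem of Bizeul and Klartag [2025] and concentration on the sphere, by the argument for (14) below. The $\tilde O(d\sqrt T)$ rate in the case $M=1$ of Theorem 2 is thus the outcome that Ito anticipated.

Theorem 1 shows what that outcome costs. A random exploration point is almost always feasible, but the player cannot be sure of this without testing it. The three terms of (1) correspond to three responses:

- The player can mix about $\sqrt d$ tested points.
- It can explore in only a $Q/T$ fraction of the rounds and test each exploration point.
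- It can shrink its exploration by a factor of $\sqrt{\log(1/\delta)}$ and accept the remaining risk.

Up to logarithms, no strategy beats the best of the three.

The lower bound has limits. It uses an adaptive environment, and we claim nothing for oblivious ones. It improves on $d\sqrt T$ only when $M\gg\log^2T$. For example, it does so when $T$ is polynomial in $d$ and both $T/Q$ and $\log(1/\delta)$ are at least a power of $d$. If a risk of $\delta=T^{-O(1)}$ is acceptable, Theorem 2 shows that $Q_0$ queries suffice for regret $\tilde O(d\sqrt T)$.

## 7 Conclusion

We determined the minimax regret in the membership-oracle model, up to logarithms, as a function of the query budget and the risk of infeasibility. The result holds for adaptive environments, bounded condition number, $T\ge d^6$ and $Q\ge Q_0$. For always-feasible players with few queries, the boundary costs a factor of $d^{1/4}$. The trade-off remains open for oblivious environments, shorter horizons and growing $\kappa$.

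## 8 Appendix

This section proves Theorems 2 and 3. Its notation is independent of Sections 4 and 5.2, and $\|v\|_S^2=v^\top Sv$.

### 8.1 Auxiliary Lemmas

**Lemma 6.** *Let $p\propto e^{-\varphi}$ be a density on a convex body $\mathcal K'$ with $r'\mathbb B\subseteq\mathcal K'\subseteq\mathbb B$, where $\varphi$ is convex and $\Gamma$-Lipschitz. Let $\mu$ and $\Sigma$ be its mean and covariance, and let $X\sim p$.*

(a) *(Brascamp–Lieb; see Ito [2020, Lemma 2].) If $\varphi$ is $b$-strongly convex, then $\Sigma\preceq I/b$.*

(b) *[Lovász and Vempala, 2007, Lemmas 5.5, 5.7 and 5.12.] We have $\mu+e^{-1}\Sigma^{1/2}\mathbb B\subseteq\mathcal K'$. Also, $\mathrm{Prob}[|\langle v,X-\mu\rangle|>t\|v\|_\Sigma]\le e^{1-t}$.*

(c) *[Lovász and Vempala, 2006, 2007.] Given $\varphi$, one can compute $\hat\mu$ and $\hat\Sigma\succeq0$ such that, with probability at least $1-\delta'$,*
$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\alpha,\qquad\Sigma\preceq\hat\Sigma\preceq2\Sigma.$$
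*The number of membership queries is polynomial in $d$, $1/\alpha$ and $\log\frac{2+\Gamma}{r'\delta'}$.*

(d) *[Bizeul and Klartag, 2025, Corollary 1.6.] For every gauge $\psi$, not necessarily symmetric, and $Y\sim\mathcal N(0,\Sigma)$, we have $\mathbf E\psi(Y)\le C\log d\cdot\mathbf E\psi(X-\mu)$.*

By (b), the $k$-th absolute moment of $\langle v,X-\mu\rangle$ is at most $e\,k!\,\|v\|_\Sigma^k$. Expanding the exponential gives
$$\log\mathbf E e^{\langle v,X-\mu\rangle}\le\|v\|_\Sigma^2\qquad\text{if }\|v\|_\Sigma\le1/8.\tag{12}$$
We also use that $\sigma\|x\|^2\le16$ on $\mathcal K$ [Ito, 2020, Lemma 8]. In particular, $\sigma\le16/r_0^2$.

### 8.2 Algorithm

Put $\mathcal K'=(1-1/T)\mathcal K$ and $\varrho=r_0/T$, so that $\mathcal K'+\varrho\mathbb B\subseteq\mathcal K$. Replacing $a^*$ by $(1-1/T)a^*$ costs at most 2 in regret, so we assume $a^*\in\mathcal K'$. Let $\alpha=c_1/\Lambda^2$ and $A=C_2\kappa^2d\Lambda$, where $c_1$ is a small constant and $C_2$ is a large one.

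The parameters are an integer $1\le m\le d$, an exploration probability $\chi$, and an initial learning rate $\eta_0\le1$. Time is divided into *phases*, and phases into *epochs*. Each phase starts with $z(x)=\sigma\|x\|^2/4$ and has a fixed rate $\eta$, which is $\eta_0$ in the first phase. To *abort* means to play $0$ in all remaining rounds.

**Algorithm 1.** At the start of an epoch:

1. Apply Lemma 6(c) to $p\propto e^{-\eta z}$ on $\mathcal K'$, with $\delta'=e^{-d}T^{-3}$. Form $S$ by rounding the eigenvalues of $\hat\Sigma+\varrho^2I/d$ up to powers of two. Abort if one exceeds 8. Otherwise $S$ has $J\le C\Lambda$ eigenspaces.
2. Draw a uniformly random orthonormal basis of each eigenspace. If the eigenspace has dimension $k$, split its basis into at most $m$ groups of size at most $\lceil k/m\rceil$. Let $q\le Jm$ be the total number of groups.
3. For each basis vector $e_j$, with eigenvalue $\lambda_j$ of multiplicity $k_j$, query the points $\hat\mu\pm\sqrt{\alpha\lambda_jk_j}\,e_j$. Abort if one of them is outside $\mathcal K$. Set $G=0$.

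In each round $t$ of the epoch:

4. Set $x_t=\hat\mu-6\eta SG$. With probability $1-\chi$, play $x_t$ and set $\hat g_t=0$. Otherwise draw a uniform group $I$, with eigenvalue $\lambda$, and uniform signs $\zeta_j$. Put
$$\xi_t=\alpha\sqrt\lambda\sum_{j\in I}\zeta_je_j .$$
Play $x_t+\xi_t$, observe the loss $y_t$, and set $\hat g_t=q\,y_t\,\xi_t/(\chi\alpha^2\lambda)$.
5. Add $\hat g_t$ to $G$. Add $\psi_t(x)=\langle\hat g_t,x-x_t\rangle+\frac\sigma4\|x-x_t\|^2$ to $z$.
6. If $\eta\|G\|_S\ge\alpha$, end the epoch and call it *full*. Also end the epoch if the number of rounds in the phase is a power of two. After $\lceil2A/\alpha^2\rceil$ full epochs, halve $\eta$ and start a new phase.

In the *checked* variant, the algorithm queries $x_t+\xi_t$ before playing it, and aborts after $\lfloor Q/2\rfloor$ such rounds. In either variant, if the point fails a check or lies outside $\mathbb B$, the algorithm plays $x_t$ instead and sets $y_t=1$.

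Step 4 directly gives
$$\|\hat g_t\|_S\le C\Lambda^3\sqrt d\,\frac m\chi,\qquad\mathbf E_t\|\hat g_t\|_S^2\le\frac{qd}{\chi\alpha^2}\le C\Lambda^5d\,\frac m\chi.\tag{13}$$
Here $\mathbf E_t$ conditions on $f_t$ and on everything before the draws of step 4. Our parameters will ensure that $\eta_0\|\hat g_t\|_S\le\alpha$, and we assume this from now on.

**Number of queries.** No epoch can be full once $\eta<\eta_0/T$. There are therefore $O(\Lambda)$ phases and $O(\kappa^2d\Lambda^6)$ epochs. Since $\eta\|\hat g_t\|\le\sqrt d/\varrho$, the function $\eta z$ is $e^{C\Lambda}$-Lipschitz on $\mathcal K'$. Hence steps 1 and 3 use at most $Q_0/2$ queries in total.

### 8.3 Feasibility

**Lemma 7.** *We always have $x_t\in\mathcal K$. If $m\ge\sqrt d$, we also always have $x_t+\xi_t\in\mathcal K$.*

*Proof.* By step 3, $\hat\mu+v\in\mathcal K$ whenever
$$\sum_j\frac{|\langle v,e_j\rangle|}{\sqrt{\alpha\lambda_jk_j}}\le1.$$
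By Cauchy–Schwarz, this sum is at most $\sqrt{J/\alpha}\,\|v\|_{S^{-1}}$. For $v=x_t-\hat\mu$, it is therefore at most $6\sqrt{\alpha J}\le1/2$. For $v=\xi_t$, the sum equals $|I|\sqrt{\alpha/k}$. If $m\ge\sqrt d$, then $|I|\le2\sqrt k$, so this is also at most $1/2$. ∎

Fix an epoch. Let $\mu$ be the mean of its density $p$, and let $N$ be the norm with unit ball $(\mathcal K-\mu)\cap(\mu-\mathcal K)$. Put $\bar\epsilon=e^{-m/\alpha}$. For small $c_1$, we have $\bar\epsilon\le\alpha e^{-m-5\Lambda}$. Call the epoch *good* if the following conditions hold.

- **(G1)** The estimates of Lemma 6(c) are accurate.
- **(G2)** For every group, the probability over the signs that $N(\xi_t)>1/4$ is at most $\bar\epsilon$.
- **(G3)** Step 3 does not abort.

**Lemma 8.** *Given (G1), we have $N(x_t-\mu)\le1/4$ throughout the epoch. Moreover, (G2) then fails with probability at most $d\bar\epsilon$, and (G3) with probability at most $de^{-4\Lambda}$.*

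*Proof.* Under (G1), $\Sigma\preceq S\preceq4(\Sigma+\varrho^2I/d)\preceq8I$. Lemma 6(b) and the bound $N(v)\le\|v\|/\varrho$ give $N(v)\le8\|v\|_{S^{-1}}$. Since $\|x_t-\mu\|_{S^{-1}}\le7\alpha$, the first claim follows.

The gauge of $\mathcal K-\mu$ is at most 1 at $X-\mu$. Lemma 6(d) therefore gives $\mathbf E\,N(Y)\le C\Lambda$ for $Y\sim\mathcal N(0,\Sigma)$. By the upper bound on $S$, the same holds for $Y\sim\mathcal N(0,S)$. By Jensen's inequality, it also holds for the projection of $Y$ onto an eigenspace of $S$.

Let $u$ be uniform on the unit sphere of an eigenspace with eigenvalue $\lambda$ and dimension $k$. Then $N(\sqrt{\lambda k}\,u)$ has mean at most $C\Lambda$ and is $8\sqrt k$-Lipschitz in $u$. Concentration on the sphere gives
$$\mathrm{Prob}\big[N(\sqrt{\lambda k}\,u)>C_3(\Lambda+b)\big]\le e^{-b^2}\qquad(b\ge0),\tag{14}$$
where $C_3$ does not depend on $c_1$. Taking $u=e_j$ and $b=2\Lambda$ proves the claim about (G3).

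For (G2), if $k\le m$, then $|I|=1$ and $N(\xi_t)\le8\alpha$. Otherwise $|I|\le2k/m$. For a fixed group and fixed signs, the random basis makes $\xi_t$ uniform on a sphere of radius at most $\alpha\sqrt{2\lambda k/m}$ in the eigenspace. Apply (14) with $b^2=2m/\alpha$. It shows that the probability in (G2) has mean at most $\bar\epsilon^2$. Markov's inequality and a union bound over the groups finish the proof. ∎

Consequently, even without checks, the probability of any infeasible action is at most
$$T(\delta'+d\bar\epsilon+\bar\epsilon)\le e^{-m}.\tag{15}$$
Also, all epochs are good with probability at least $1-1/T$.

### 8.4 Proofs of Theorems 2 and 3

Write $S_t$ and $\eta_t$ for the values of $S$ and $\eta$ in round $t$.

**Lemma 9.** *In a good epoch,*
$$\mathbf E_t[f_t(a_t)]-f_t(a^*)\le-\mathbf E_t[\psi_t(a^*)]+\beta\kappa\,\mathrm{tr}\,S_t+4/T.$$
*This remains true if points outside $\mathcal K$ are assigned arbitrary losses in $[-1,1]$.*

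*Proof.* Fix a group $I$. For $j\in I$, let $\xi^{(j)}$ be $\xi_t$ with the sign $\zeta_j$ reversed. Then $\langle\mathbf E_t\hat g_t,e_j\rangle$ is the average over the signs of
$$\Delta_j=\zeta_j\,\frac{f_t(x_t+\xi_t)-f_t(x_t+\xi^{(j)})}{2\alpha\sqrt\lambda}.$$

If $N(\xi_t)\le1/4$, both points are in $\mathcal K$. Smoothness then puts $\Delta_j$ within $\beta\alpha\sqrt\lambda$ of $\langle\nabla f_t(x_t+\xi_t),e_j\rangle$. So the vector $(\Delta_j)_{j\in I}$ is within $2\beta\alpha\sqrt{\lambda|I|}$ of the corresponding coordinates of $\nabla f_t(x_t)$.

On the complementary event, which has probability at most $\bar\epsilon$, we use $|\Delta_j-\langle\nabla f_t(x_t),e_j\rangle|\le3/(\alpha\sqrt\lambda)$. This holds because $|f_t|\le1$ and $x_t\pm\alpha\sqrt\lambda e_j\in\mathcal K$. The groups are orthogonal and $\lambda\ge\varrho^2/d$, so
$$\|\mathbf E_t\hat g_t-\nabla f_t(x_t)\|\le2\beta\alpha\sqrt{\mathrm{tr}\,S_t}+1/T.$$

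Strong convexity and the inequality $uv\le u^2/\sigma+\sigma v^2/4$ now give
$$f_t(x_t)-f_t(a^*)\le-\mathbf E_t\psi_t(a^*)+4\alpha^2\beta\kappa\,\mathrm{tr}\,S_t+2/T.$$
The event $N(\xi_t)\le1/4$ is symmetric, so smoothness also gives
$$\mathbf E_tf_t(a_t)\le f_t(x_t)+\tfrac12\beta\alpha^2\,\mathrm{tr}\,S_t+2\bar\epsilon.$$
Adding the last two inequalities proves the lemma. ∎

Let $T'$ be the number of rounds before the first abort or the first epoch that is not good.

**Lemma 10.** *On every run,*
$$\sum_{t\le T'}\big(-\psi_t(a^*)+\beta\kappa\,\mathrm{tr}\,S_t\big)\le\frac A{\eta_0}+3\sum_{t\le T'}\eta_t\|\hat g_t\|_{S_t}^2 .$$

*Proof.* Fix a phase, truncated at $T'$, and let $Z=\int_{\mathcal K'}e^{-\eta z}$. Consider one of its epochs, with final sum $G$, and put $u=\eta\|G\|_S\le2\alpha$. The choice of $x_t$ gives
$$\sum_t\psi_t(x)\ge\langle G,x-\hat\mu\rangle+3\eta\|G\|_S^2-3\eta\sum_t\|\hat g_t\|_S^2 .$$
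By (12) and (G1), the epoch increases $\log Z$ by at most
$$\alpha u-2u^2+3\eta^2\sum_t\|\hat g_t\|_S^2.$$
The quantity $\alpha u-2u^2$ is at most $-\alpha^2$ in a full epoch. It is at most 1 in each of the $O(\Lambda)$ other epochs.

At the start of the phase, $Z\le\mathrm{vol}(\mathcal K')$. At its end, integrate over $(1-\gamma)a^*+\gamma\mathcal K'$ with $\gamma=e^{-C\Lambda}$. The Lipschitz bound on $\eta z$ gives
$$Z\ge\mathrm{vol}(\mathcal K')\exp(-\eta z(a^*)-Cd\Lambda).$$
Also, $z(a^*)\le4+\sum_t\psi_t(a^*)$.

The epoch containing the $i$-th round of the phase starts after round $i/2$. Lemma 6(a) therefore gives, in that round,
$$\mathrm{tr}\,S_t\le\frac{16d}{\eta\sigma i}+4\varrho^2.\tag{16}$$
Thus $\sum_t\beta\kappa\,\mathrm{tr}\,S_t\le C\kappa^2d\Lambda/\eta$ over the phase.

Combining these bounds, a phase with $k$ full epochs contributes at most
$$\frac{A-k\alpha^2}\eta+3\eta\sum_t\|\hat g_t\|^2_{S_t},$$
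provided that $C_2$ is large enough. The first term is at most $-A/\eta$ for a completed phase, and at most $A/\eta$ for the last phase. Since $1/\eta$ doubles between phases, these terms sum to at most $A/\eta_0$. ∎

The event $\{t\le T'\}$ is determined before the draws of step 4. Lemmas 9 and 10 therefore give
$$\mathbf E[R_T(a^*)]\le\frac A{\eta_0}+3\,\mathbf E\sum_{t\le T'}\eta_t\|\hat g_t\|^2_{S_t}+4+2T\,\mathrm{Prob}[T'<T].\tag{17}$$

*Proof of Theorem 2.* Set $\eta_0=\kappa/(\Lambda^2\sqrt{MT})$. We distinguish two cases.

If $M\ge T/Q$, use the checked variant with $m=1$ and $\chi=1/(8M)$. It is always feasible and makes at most $Q$ queries. The number of checks is dominated by a binomial variable of mean at most $Q/8$. It reaches $\lfloor Q/2\rfloor$ with probability at most $e^{-cQ}\le1/T$.

Otherwise, $M=\sqrt d$ or $M\ge\log(1/\delta)$. Use the unchecked variant with $m=\lceil M\rceil$ and $\chi=1$. By Lemma 7 or (15), respectively, this is a $(Q,\delta)$-player.

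In both cases $m/\chi\le8M$ and $\mathrm{Prob}[T'<T]\le2/T$. We may assume that the claimed bound is less than $2T$, since otherwise the player can always play $0$. With a large enough constant in that bound, this implies $\eta_0\le1$ and, by (13), $\eta_0\|\hat g_t\|_S\le\alpha$. Now (13) and (17) give
$$\mathbf E[R_T(a^*)]\le\frac A{\eta_0}+C\eta_0\Lambda^5dMT+8\le C\kappa\Lambda^3d\sqrt{MT}.\qquad∎$$

*Proof of Theorem 3.* Again assume that the claimed bound is less than $2T$. Since $\sigma r_0^2\le16$, this implies $r\ge3/T$.

Let $\tilde{\mathcal K}=(1-r/2)\mathcal K$. Every $r$-interior $a^*$ satisfies $(1+r)a^*\in\mathcal K$, so it lies in $\tilde{\mathcal K}$. Also, $\tilde{\mathcal K}+(rr_0/2)\mathbb B\subseteq\mathcal K$.

Run the unchecked algorithm on $\tilde{\mathcal K}$, with inner radius $r_0/2$, $\chi=1$ and $\eta_0=\kappa/(\Lambda^2\sqrt T)$. Use $m=1$ in epochs with $\mathrm{tr}\,S\le(rr_0/2)^2$, and $m=\lceil\sqrt d\rceil$ in the others. Lemmas 7–10 allow $m$ to be chosen in each epoch after step 1. The two conditions on $\eta_0$ hold as before. Every action lies in $\mathcal K$, by Lemma 7 and the bound $\|\xi_t\|^2\le\mathrm{tr}\,S$.

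By (16), each of the $O(\Lambda)$ phases has at most $Cd/(\eta\sigma r^2r_0^2)$ rounds $t\le T'$ with $m>1$. By (13), the second term of (17) is therefore at most
$$C\Lambda^5d\Big(\eta_0T+\frac{\Lambda d^{3/2}}{\sigma r^2r_0^2}\Big).$$
Substituting this into (17) proves the theorem. ∎
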